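# On Optimal Structure-Preserving Approximation by Conditional Truncated Densities Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional truncated densities Bayesian networks (ctdBNs) handle continuous variables at nearly the inference cost of a discrete network. Cortijo and Gonzales proved that they approximate every Lipschitz mixed distribution. Their construction uses a complete graph, or one per independent block, so it loses tractability. In this paper, we show that the graph of the target can be kept. If a mixed density factorizes according to a DAG, any ctdBN approximating it can be replaced by one with that DAG and the same discretization, whose squared Hellinger error is at most 17 times larger. This requires no smoothness or positivity and holds for any number of variables. For regular densities, we determine the exact asymptotic error of the best ctdBN with $k$ intervals per variable, and we prove that the factor 17 then becomes $1+o(1)$. Finally, we extend the original uniform approximation theorem to uniformly continuous densities, with the junction tree of the target and, for Lipschitz densities, a number of intervals of optimal order.

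*Keywords:* Bayesian network, mixed probability distribution, discretization, Hellinger distance, quantization

## 1. Introduction

Exact inference in a discrete Bayesian network (BN) is efficient when its graph has small treewidth and its variables have few values. The ctdBNs of Cortijo and Gonzales [1] carry this efficiency over to continuous variables. Each such variable is cut into intervals, a discrete BN models the intervals, and a univariate density models the position inside each of them.

The main theorem of [1] (Propositions 2 and 3 there) states that every Lipschitz mixed density is a uniform limit of ctdBNs. Its proof links every pair of discretized variables, and the only structure shown to survive is a splitting into independent blocks (Proposition 4 there). Even for a Markov chain, the resulting tables are exponentially large. The underlying difficulty is that discretization generally destroys conditional independences, so a good approximation might need many additional arcs.

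We prove that it does not, and we determine how many intervals it needs:

- For every mixed density and every discretization, additional arcs reduce the best squared Hellinger error by a factor of at most 17 (Proposition 1).
- For regular densities, the best squared error with $k$ intervals is $(\Gamma+o(1))/k^2$ for an explicit $\Gamma$, whether or not additional arcs are allowed (Proposition 2).
- In the uniform norm, the theorem of [1] holds under a weaker hypothesis, with no increase in treewidth and at the optimal Lipschitz rate (Propositions 3 and 4).

Section 2 reviews earlier work. Section 3 states the results and their consequence for inference. Section 4 works out two examples, and Section 5 lists the remaining questions. The appendix contains the proofs.

## 2. Related Works

We consider variables $X_1,\dots,X_n$, of which $m\ge1$, indexed by a set $\mathbf C$, are continuous. The domain $\Omega_i$ is a nondegenerate interval with Lebesgue measure if $i\in\mathbf C$, and a finite set with counting measure otherwise. A *density* is a probability density on $\Omega=\prod_i\Omega_i$. We write $f_i$, $f_{<i}$ or $f_S$ for marginals of $f$, and $x_{-i}$ for $x$ without its $i$th coordinate.

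Throughout, $\mathcal G$ is a DAG with topological order $1,\dots,n$, parent sets $\mathrm{pa}(i)$ and families $\mathrm{fa}(i)=\mathrm{pa}(i)\cup\{i\}$. A density *factorizes according to* $\mathcal G$ if, for some conditional densities $p_i$,
$$f(x)=\prod_{i=1}^n p_i(x_i\mid x_{\mathrm{pa}(i)})\quad\text{almost everywhere.}\tag{1}$$
The symbol $\|\cdot\|$ denotes an $L^2$ or Euclidean norm. The Hellinger distance is $H(f,g)=\|\sqrt f-\sqrt g\|$ and the affinity is $\rho(f,g)=\int\sqrt{fg}$. They satisfy $H^2=2-2\rho$ and $H^2\le\|f-g\|_1\le2H$.

Models in which a continuous variable depends only on its own interval were used for learning discretizations in [2, 3]. The loss of conditional independences under discretization is well known [4]. For this reason, the recent analysis of Huang, Chi and Chen [5] assumes either that the *discretized* variables form a sparse BN or that there are independent groups of variables. Structured approximations also appear in density estimation: for trees [6], for positive Lipschitz Markov fields on a cube [7], and for Lipschitz kernels in Wasserstein distance [8]. These works restrict the graph or the density. Proposition 1 restricts neither, and it compares with the best unstructured approximation of each individual density.

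Adding up errors node by node, as with the inequality of Daskalakis and Pan [9], gives such a comparison only with a factor growing with $n$. We use instead a variant of the bounds of Hellinger distance by conditional Hellinger distances [10, 11, 12], for which we give a direct proof. Evaluating kernels at representative points is classical [13], and random grids are used in [14].

The exponent $1/3$ in Proposition 2 comes from high-resolution quantization [15]. Related formulas describe the loss of divergence or of Fisher information [16, 17] and the error of functions of separately quantized variables [18, 19]. In our problem, the densities inside the intervals are optimized as well, and the tables must respect a graph. We also borrow the telescoping of projections from the higher-order singular value decomposition [20], and subnormalized geometric means from variational Bayes [21].

## 3. Structure-Preserving ctdBNs

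We first recall the model of [1], viewed as a density over the original variables.

**Definition 1 (Discretization).** *A discretization partitions each $\Omega_i$ into finitely many bins. These are the intervals defined by interior cut points if $i\in\mathbf C$, and the singletons otherwise. The bin of $x_i$ is denoted $[x_i]$. A cell $a=(a_1,\dots,a_n)$ is a product of bins, and $[x]$ is the cell of $x$.*

**Definition 2 (ctdBN).** *A ctdBN consists of a discretization, a discrete BN $Q$ over the cells and, for each bin $b$ of each $X_i$, a truncated density $h_i(\cdot\mid b)$ vanishing outside $b$. Its density is*
$$g(x)=Q([x])\,h(x\mid[x]),\qquad h(x\mid a)=\prod_i h_i(x_i\mid a_i).$$
*Its structure is the DAG of $Q$.*

Let $\mathcal E_k(f)$ be the infimum of $H(f,g)$ over all ctdBNs with at most $k$ bins per continuous variable. Let $\mathcal E_k^{\mathcal G}(f)$ be the infimum over those with structure $\mathcal G$.

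### 3.1. Faithfulness with the original graph

Suppose that (1) holds, and put $P_i(b\mid y)=\int_b p_i(t\mid y)\,dt$.

**Definition 3 (Sampled ctdBN).** *Given a discretization and truncated densities, draw independently one point $T_{j,b}$ from each $h_j(\cdot\mid b)$. The sampled ctdBN $g^T$ has these truncated densities, structure $\mathcal G$ and conditional probability tables*
$$Q^T_i(a_i\mid a_{\mathrm{pa}(i)})=P_i\big(a_i\mid (T_{j,a_j})_{j\in\mathrm{pa}(i)}\big).$$

These tables require only univariate integrals of the $p_i$. They nevertheless compete with every table over all the cells.

**Proposition 1.** *Let $f$ be any density that factorizes according to $\mathcal G$, and let $g$ be a ctdBN with any structure. The sampled ctdBN built on the discretization and truncated densities of $g$ satisfies*
$$\mathbb E\,H^2(f,g^T)\le17\,H^2(f,g).$$
*In particular, $\mathcal E_k(f)\le\mathcal E_k^{\mathcal G}(f)\le\sqrt{17}\,\mathcal E_k(f)$ for every $k$.*

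The independence from $n$ comes from the next lemma.

**Lemma 1.** *Let $p=\prod_ip_i$, $q=\prod_iq_i$ and $r=\prod_ir_i$, where $p_i,q_i,r_i$ are conditional densities of $x_i$ given $x_{<i}$. If $\rho(q_i,r_i)\ge\rho(q_i,p_i)$ for every $i$ and every $x_{<i}$, then $H^2(q,r)\le16H^2(q,p)$.*

Proposition 1 identifies exactly what a given structure can approximate.

**Corollary 1.** *A density is a Hellinger limit of ctdBNs with structure $\mathcal G$ if and only if it factorizes according to $\mathcal G$.*

### 3.2. The exact approximation rate

For $i\in\mathbf C$, let $e_i(t)\in L^2(\Omega_{-i})$ be the square root of the conditional density of $X_{-i}$ given $X_i=t$. It is a unit vector. If $e_i$ is locally Lipschitz, it is differentiable almost everywhere, and
$$J_i(t)=4\|e_i'(t)\|^2$$
is the Fisher information that the other variables carry about the value of $X_i$. Let $s_i$ be a primitive of $\|e_i'\|$.

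**Definition 4 (Regular density).** *A density is regular if, for every $i\in\mathbf C$, some version of $e_i$ is locally Lipschitz on the interior of $\Omega_i$, and $S_i=s_i(X_i)$ has a finite moment of some order greater than 2.*

Gaussian densities are regular, and so are positive Lipschitz densities on compact boxes. All product densities are regular too, so regularity does not require continuity, boundedness or positivity.

The *canonical* ctdBN of a discretization has the tables $P(a_i\mid a_{\mathrm{pa}(i)})$ derived from $P(a)=\int_af$, and the truncated densities $h_i(\cdot\mid b)\propto f_i\mathbf 1_b$. Conditionals on null events are chosen arbitrarily. For a real random variable $S$, let $D_k(S)=\inf_{|A|\le k}\mathbb E\,\mathrm{dist}(S,A)^2$ be its quantization error.

**Proposition 2.** *Let $f$ be regular and factorize according to $\mathcal G$. Then*
$$\lim_{k\to\infty}k^2\mathcal E_k(f)^2=\lim_{k\to\infty}k^2\mathcal E^{\mathcal G}_k(f)^2=\Gamma(f):=\frac1{48}\sum_{i\in\mathbf C}\left(\int_{\Omega_i}(f_iJ_i)^{1/3}\right)^3<\infty,$$
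*and canonical ctdBNs attain this limit. Moreover, for every $k$,*
$$\mathcal E^{\mathcal G}_k(f)^2\le34\sum_{i\in\mathbf C}D_k(S_i).\tag{2}$$

Thus, when $\Gamma(f)>0$, no choice of arcs, cut points or truncated densities improves on the order $1/k$, however smooth $f$ is.

### 3.3. Faithfulness in the uniform norm

Fix any triangulation of the moral graph of $\mathcal G$. Let $\mathcal G^*$ be an acyclic orientation of it in which the parents of each node are pairwise adjacent [22]. The junction tree of this triangulation serves both $\mathcal G$ and $\mathcal G^*$. If parents are already pairwise adjacent in $\mathcal G$, one may take $\mathcal G^*=\mathcal G$.

**Proposition 3.** *Let $f$ be continuous and factorize according to $\mathcal G$. Let $\epsilon>0$ and $0<\delta\le\min_{i\in\mathbf C}|\Omega_i|$. Assume that $|f(x)-f(x')|\le\epsilon/3$ whenever $x,x'$ have the same discrete coordinates and $\|x-x'\|_\infty\le\delta$. Then some ctdBN $g$ with structure $\mathcal G^*$ satisfies $\sup|f-g|\le\epsilon$, and its number of bins for $X_i$, $i\in\mathbf C$, is at most*
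$$\min\left\{\left\lceil\frac{|\Omega_i|}{\delta}\right\rceil,\ 1+\frac6\epsilon\left(\frac2\delta\right)^m\right\}.$$
*The structure can be $\mathcal G$ itself if all continuous domains are unbounded and no discrete node has a continuous parent, for instance if $\Omega=\mathbb R^n$.*

This applies to every uniformly continuous density and every $\epsilon$. Propositions 2, 3 and 4 of [1] follow by taking for $\mathcal G$ a complete DAG or a disjoint union of complete DAGs.

If $f$ is $M$-Lipschitz for $\|\cdot\|_\infty$ and $\epsilon$ is small, we may take $\delta=\epsilon/(3M)$. For fixed $m$, this gives $O(M/\epsilon)$ bins on the unit cube and $O(M^m/\epsilon^{m+1})$ bins on $\mathbb R^m$, whatever the tails of $f$. Both orders are optimal.

**Proposition 4.** *Let $m=n\ge2$, $M>0$ and $0<\epsilon\le1/2$. On each of $[0,1]^m$ and $\mathbb R^m$, there is an $M$-Lipschitz Markov chain density $f$ such that every ctdBN with $\sup|f-g|\le\epsilon$ gives $X_1$ at least*
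$$\left\lfloor\frac M{2\pi\epsilon}\right\rfloor\qquad\text{and}\qquad\left\lfloor\frac1{3\epsilon}\left(\frac M{6m\epsilon}\right)^m\right\rfloor$$
*bins, respectively.*

### 3.4. Inference

As in [1], evidence is a likelihood $\lambda(x)=\prod_i\lambda_i(x_i)$ with $0\le\lambda_i\le1$. Its probability is $\int\lambda f$, and the posterior density is proportional to $\lambda f$.

**Corollary 2.** *Let $f$ be regular and factorize according to $\mathcal G$, and let $0<p\le1$. As $\epsilon\to0$, there is a ctdBN with structure $\mathcal G$ and at most $(2\sqrt{\Gamma(f)/p}+o(1))/\epsilon$ bins per continuous variable whose posterior is within Hellinger distance $\epsilon$ of the true one, simultaneously for all evidence of probability at least $p$.*

If $k$ bounds all the numbers of bins and $\mathcal G$ has a junction tree of width $w$, the algorithm of [1, Proposition 6] computes all the posterior marginals of this ctdBN with $O(nk^{w+1})$ table operations and $O(nk)$ univariate integrals and products.

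## 4. Examples

### 4.1. Gaussian networks

Let $f$ be Gaussian with covariance $\Sigma$. Then $J_i$ is the constant $(\Sigma^{-1})_{ii}-1/\Sigma_{ii}$, and $(\int f_i^{1/3})^3=6\sqrt3\,\pi\Sigma_{ii}$. Hence
$$\Gamma(f)=\frac{\sqrt3\,\pi}8\,\Delta,\qquad\Delta=\sum_i\big(\Sigma_{ii}(\Sigma^{-1})_{ii}-1\big).$$
Each $S_i$ is Gaussian with variance $\Sigma_{ii}J_i/4$, and $k^2D_k$ is bounded for the standard normal law. So (2) gives $\mathcal E_k^{\mathcal G}(f)\le c\sqrt\Delta/k$ for all $n$ and $k$, with an absolute constant $c$.

For a stationary chain with fixed correlation $r$, we have $\Delta=2(n-1)r^2/(1-r^2)$. Hellinger error $\epsilon$ is then reached with $O(\sqrt n/\epsilon)$ bins and $O(n^2/\epsilon^2)$ table entries.

### 4.2. Why Hellinger distance and sampled tables

Let $X_1$ be uniform on $[0,1]$, and fix any discretization. Let $A$ occupy a fraction $\beta\in(0,1)$ of each bin, and put $X_2=\dots=X_n=\mathbf 1_A(X_1)$. The graph $\mathcal G$ is a star centered at $X_1$.

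Consider the ctdBN in which $X_2=\dots=X_n$ is Bernoulli($\beta$) and independent of the uniform $X_1$. Its Kullback–Leibler error $\int f\log(f/g)$ is the binary entropy of $\beta$. With the same bins and the star structure, each leaf costs at least that entropy. So Proposition 1 has no dimension-free Kullback–Leibler analogue.

The canonical ctdBN has affinity $\beta^{(n+1)/2}+(1-\beta)^{(n+1)/2}$ with $f$, so its squared Hellinger error tends to 2 as $n\to\infty$. Setting all the leaves to 0 gives squared error $2\beta$. Canonical tables therefore cannot replace sampled ones in Proposition 1.

## 5. Conclusion

A ctdBN can be faithful and tractable at once. Keeping the graph of the target costs at most an absolute factor in Hellinger distance, and asymptotically nothing for regular densities. We do not claim that the constant 17 is optimal. We also leave open whether Proposition 1 holds in total variation, and whether $\mathcal G^*$ can be replaced by $\mathcal G$ in the remaining cases of Proposition 3.

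## Appendix: proofs

Put $u=\sqrt f$. Given a discretization and truncated densities, define on $L^2(\Omega)$
$$(\Pi_iv)(x)=\sqrt{h_i(x_i\mid[x_i])}\int\sqrt{h_i(t\mid[x_i])}\;v(t,x_{-i})\,dt.$$
These are commuting orthogonal projections that preserve nonnegativity, and $\Pi_i=\mathrm{Id}$ for discrete $X_i$. Write $\Pi_{<i}=\Pi_1\cdots\Pi_{i-1}$. The product $\Pi=\Pi_1\cdots\Pi_n$ projects onto the span of the orthonormal functions $\sqrt{h(\cdot\mid a)}$. We have the orthogonal decomposition
$$u-\Pi u=\sum_{i\in\mathbf C}(\mathrm{Id}-\Pi_i)\Pi_{<i}u.\tag{3}$$
If $\Pi u\ne0$, then $g^*=(\Pi u)^2/\|\Pi u\|^2$ is a ctdBN with a complete structure. Every ctdBN $g$ with the same truncated densities has $\sqrt g$ in the range of $\Pi$, so
$$\rho(f,g)=\|\Pi u\|\,\rho(g^*,g),\qquad\rho(f,g^*)=\|\Pi u\|.\tag{4}$$
We also use that, for a vector $A$, a unit vector $z$ and $\beta\ge0$,
$$\big\|A-\|A\|z\big\|\le\|A-\beta z\|+\big|\beta-\|A\|\big|\le2\|A-\beta z\|.\tag{5}$$

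**Proof of Lemma 1.** Expectations are under $q$. Put $\rho_i=\rho(q_i,p_i)$ and $V_i=\prod_{j\le i}\rho_j^2$, with $V_0=1$. Both $\rho_i$ and $V_i$ depend only on $x_{<i}$.

Let $s=\prod_i(\sqrt{p_iq_i}/\rho_i)$, a factor being 0 when $\rho_i=0$. Integrating from $x_n$ down to $x_1$ gives $\int s\le1$. Since $\sqrt{pq}=p^{1/4}s^{1/2}(qV_n)^{1/4}$ almost everywhere, Hölder's inequality yields
$$\rho(q,p)^4\le\mathbb EV_n.\tag{6}$$

Let $\psi(z)=1-(1-z)_+^2$ for $z\ge0$. It is nondecreasing and concave, with values in $[0,1]$. Moreover $\psi(z)\ge2z-z^2$, with equality on $[0,1]$. Put $\xi_i=\sqrt{r_i/q_i}$ and $Z_i=\frac12\xi_1\cdots\xi_i$, with $Z_0=\frac12$. Given $x_{<i}$, the mean of $\xi_i$ is at least $\rho_i$ and that of $\xi_i^2$ is at most 1. With $z=\min(Z_{i-1},1)$, we get
$$\mathbb E[\psi(Z_i)\mid x_{<i}]\ge\mathbb E[\psi(z\xi_i)\mid x_{<i}]\ge2z\rho_i-z^2\ge\psi(Z_{i-1})-2(1-\rho_i).$$
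Multiply by $V_i$. As $2\rho_i^2\le1+\rho_i$, we have $2V_i(1-\rho_i)\le V_{i-1}-V_i$. Using also $\psi\le1$,
$$\mathbb E[V_i\psi(Z_i)]\ge\mathbb E[V_{i-1}\psi(Z_{i-1})]-2\,\mathbb E[V_{i-1}-V_i].$$
Summing over $i$ and using $V_n\le1$ gives $\mathbb E\psi(Z_n)\ge\psi(\frac12)-2(1-\mathbb EV_n)$.

By concavity, $\psi(z)\le\psi(\frac12)+z-\frac12$. Also $\mathbb EZ_n=\rho(q,r)/2$. Together with (6), this gives
$$1-\rho(q,r)\le4(1-\mathbb EV_n)\le4\big(1-\rho(q,p)^4\big)\le16\big(1-\rho(q,p)\big).\qquad\blacksquare$$

**Proof of Proposition 1.** If $\Pi u=0$, then $H^2(f,g)=2$ and the claim is trivial. Otherwise let $Q$ be the table of $g^*$, and write $Q(a)=\prod_iQ_i(a_i\mid a_{<i})$ by the chain rule. Define
$$q_i(x_i\mid x_{<i})=Q_i([x_i]\mid[x_{<i}])\,h_i(x_i\mid[x_i]),$$
$$r_i(x_i\mid x_{<i})=P_i([x_i]\mid x_{\mathrm{pa}(i)})\,h_i(x_i\mid[x_i]).$$
Then $\prod_iq_i=g^*$. The Cauchy–Schwarz inequality on each bin gives
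$$\rho(q_i,p_i)\le\sum_b\sqrt{Q_i(b\mid[x_{<i}])\,P_i(b\mid x_{\mathrm{pa}(i)})}=\rho(q_i,r_i).$$
By Lemma 1, the density $r=\prod_ir_i$ satisfies $1-\rho(g^*,r)\le16(1-\rho(f,g^*))$.

For each fixed cell $a$, the point $(T_{j,a_j})_j$ has density $h(\cdot\mid a)$. Therefore
$$\mathbb E\,\rho(g^*,g^T)=\sum_a\int h(x\mid a)\sqrt{Q(a)\prod_iP_i(a_i\mid x_{\mathrm{pa}(i)})}\;dx=\rho(g^*,r).$$
By (4),
$$\mathbb E[1-\rho(f,g^T)]=1-\rho(f,g^*)\rho(g^*,r)\le17\big(1-\rho(f,g^*)\big)\le17\big(1-\rho(f,g)\big).$$
Some value of $T$ does at least as well as the mean, which gives the statement on $\mathcal E_k^{\mathcal G}$. ∎

**Proof of Corollary 1.** Every density is an $L^1$ limit, hence a Hellinger limit, of histograms on finite grids. These are ctdBNs with a complete structure, so Proposition 1 gives sufficiency.

Necessity is the closedness of conditional independence in total variation [23]. Explicitly, a ctdBN with structure $\mathcal G$ satisfies $g_{\le i}\,g_{\mathrm{pa}(i)}=g_{<i}\,g_{\mathrm{fa}(i)}$ for all $i$. Along a subsequence, all the marginals converge almost everywhere. So the limit $f$ satisfies the same identities, which give (1) with $p_i=f_{\mathrm{fa}(i)}/f_{\mathrm{pa}(i)}$. ∎

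**Proof of Proposition 2.** Write $\Gamma=\sum_{i\in\mathbf C}\gamma_i$, where $\gamma_i=\frac1{12}\big(\int(f_i\|e_i'\|^2)^{1/3}\big)^3$.

We use Zador's theorem [15, Theorem 6.2]: if a finite measure on $\mathbb R$ has a finite moment of order greater than 2, and $\varphi$ is the density of its absolutely continuous part, then $k^2D_k\to\frac1{12}(\int\varphi^{1/3})^3<\infty$.

Apply it to the law of $S_i$. The function $s_i$ is nondecreasing and locally Lipschitz. It maps the complement of $\{s_i'>0\}$ to a null set and is injective on $\{s_i'>0\}$, where $\varphi(s_i(t))s_i'(t)=f_i(t)$. A change of variables gives $k^2D_k(S_i)\to\gamma_i<\infty$. The same argument applies when $f_i$ is restricted to a subset of $\Omega_i$.

*Step 1: bins from quantizers, and the bound (2).* The range of $s_i$ is an interval carrying $S_i$. So $D_k(S_i)$ is unchanged if we only allow sets $A=s_i(\mathcal T)$, with $\mathcal T$ a set of at most $k$ interior points of $\Omega_i$.

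Given $\mathcal T$, cut strictly between any two consecutive points, at a place where $s_i$ equals the average of its two values. Each bin $[t]$ then contains exactly one point $\tau(t)$ of $\mathcal T$, and
$$\|e_i(t)-e_i(\tau(t))\|\le|s_i(t)-s_i(\tau(t))|=\mathrm{dist}(s_i(t),s_i(\mathcal T)).$$
Take the canonical truncated densities, and put $v_i(t,\cdot)=\sqrt{f_i(t)}\,\big(e_i(t)-e_i(\tau(t))\big)$. The function $u-v_i$ lies in the range of $\Pi_i$. Hence, by (3),
$$u-\Pi u=\sum_{i\in\mathbf C}\Pi_{<i}(\mathrm{Id}-\Pi_i)v_i,\qquad\|u-\Pi u\|^2\le\sum_{i\in\mathbf C}\|v_i\|^2.\tag{7}$$
Moreover $\|v_i\|^2\le\mathbb E\,\mathrm{dist}(S_i,s_i(\mathcal T))^2$. By (4), the best squared error with these truncated densities is $2(1-\|\Pi u\|)\le2\|u-\Pi u\|^2$. Proposition 1 now gives (2).

*Step 2: a pointwise bound.* Fix $\theta\in(0,1/3)$ and $\eta>0$. For each $i\in\mathbf C$, choose a compact interval $I$ in the interior of $\Omega_i$ such that
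$$\frac1{12\theta^2}\Big(\int_{\Omega_i\setminus I}(f_i\|e_i'\|^2)^{1/3}\Big)^3\le\eta^2.$$
Let $\mathcal T$ be the union of three sets:

- at most $\lfloor(1-2\theta)k\rfloor$ points, optimal within $k^{-3}$ for $S_i$;
- at most $\lfloor\theta k\rfloor$ points, optimal within $k^{-3}$ for the image of $f_i\mathbf 1_{\Omega_i\setminus I}$ under $s_i$;
- $\lfloor\theta k\rfloor$ equally spaced points of $I$, including its endpoints.

Zador's theorem and (7) give
$$\limsup_k\,k\|u-\Pi u\|\le\frac{\sqrt\Gamma}{1-2\theta},\qquad\limsup_k\,k\|v_i\mathbf 1_{\{x_i\notin I\}}\|\le\eta.\tag{8}$$

For $t\in I$, we have $\tau(t)\in I$ and $k|t-\tau(t)|\le K_1$, with $K_1$ independent of $k$. Since $e_i$ is Lipschitz on $I$, dominated convergence shows that
$$\mathbf 1_I(t)\Big(kv_i(t,\cdot)-k(t-\tau(t))\sqrt{f_i(t)}\,e_i'(t)\Big)\to0\quad\text{in }L^2(\Omega).$$
On the set where $e_i(t)$ vanishes, its right difference quotients are nonnegative and its left ones are nonpositive, so $e_i'(t)$ vanishes too. Thus the $L^2$ function $W=K_1\mathbf 1_I\sqrt{f_i}\,|e_i'|$ is zero almost everywhere on $\{u=0\}$, and $\|(W-K_2u)_+\|\le\eta$ for some $K_2$. It follows that $k|v_i|\le K_2u+R_i$, with $R_i\ge0$ and $\limsup_k\|R_i\|\le2\eta$.

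Insert this bound into (7). The projections $\Pi_{<i}$ and $\Pi_{<i}\Pi_i$ preserve order, and the images of $u$ under them tend to $u$ by (8). We obtain a constant $K$ independent of $k$, and functions $R\ge0$, such that
$$k|u-\Pi u|\le Ku+R,\qquad\limsup_k\|R\|\le4m\eta.\tag{9}$$

*Step 3: passing to the true cell probabilities.* Let $\bar g(x)=P([x])h(x\mid[x])$. Write $\Pi u=\sum_ac_a\sqrt{h(\cdot\mid a)}$ and $d_a=\|(u-\Pi u)\mathbf 1_a\|$. Then $c_a\ge0$ and $P(a)=c_a^2+d_a^2$. By (9), $kd_a\le K\sqrt{P(a)}+\|R\mathbf 1_a\|$. So, when $P(a)>0$,
$$0\le k\big(\sqrt{P(a)}-c_a\big)\le kd_a\,\frac{d_a}{\sqrt{P(a)}}\le Kd_a+\|R\mathbf 1_a\|.$$
Taking Euclidean norms over the cells,
$$k\|\sqrt{\bar g}-\Pi u\|\le K\|u-\Pi u\|+\|R\|.\tag{10}$$
In particular, $\|f-\bar g\|_1\to0$.

*Step 4: removing the additional arcs.* Let $g$ be the canonical ctdBN. In the chain rule for $P$, replace $P(a_i\mid a_{<i})$ by $P(a_i\mid a_{\mathrm{pa}(i)})$ successively for $i=n,\dots,1$. The triangle inequality gives $H(\bar g,g)\le\sum_i\delta_i$, where
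$$\delta_i^2=\sum_{a_{<i}}P(a_{<i})\,H^2\big(P(\cdot\mid a_{<i}),P(\cdot\mid a_{\mathrm{pa}(i)})\big).$$

Fix $i$ and write $y=x_{\mathrm{pa}(i)}$. Let $\nu$ and $\mu$ be the conditional densities of $X_{\mathrm{pa}(i)}$ given $a_{<i}$ and given $a_{\mathrm{pa}(i)}$, respectively. By (1), the two distributions compared above are $\int P_i(\cdot\mid y)\nu(y)dy$ and $\int P_i(\cdot\mid y)\mu(y)dy$.

On pairs of nonnegative vectors, $H^2$ is convex and homogeneous, hence subadditive. We may therefore discard the common part $\min(\nu,\mu)$. The two remaining parts have equal mass. Comparing each with that mass times a probability vector $\pi$, we get
$$H^2\big(P(\cdot\mid a_{<i}),P(\cdot\mid a_{\mathrm{pa}(i)})\big)\le2\int H^2\big(P_i(\cdot\mid y),\pi\big)\,|\nu-\mu|(y)\,dy.\tag{11}$$

To choose $\pi$, let $A_b(y)$ and $B_b(y)$ be the $L^2$ norms of $u(y,\cdot)\mathbf 1_{\{x_i\in b\}}$ and $(\Pi u)(y,\cdot)\mathbf 1_{\{x_i\in b\}}$. Then
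$$A_b(y)^2=f_{\mathrm{pa}(i)}(y)P_i(b\mid y),\qquad B_b(y)^2=h(y\mid[y])\sum_{a:\ a_{\mathrm{pa}(i)}=[y],\ a_i=b}c_a^2,$$
where $h(y\mid[y])$ is the product of the parents' truncated densities. So $B(y)$ is a nonnegative multiple of $\sqrt\pi$, for a probability vector $\pi$ depending only on $[y]$. Also $\|A(y)-B(y)\|\le\|(u-\Pi u)(y,\cdot)\|$. By (5) and (9), almost everywhere on $\{f_{\mathrm{pa}(i)}>0\}$,
$$k^2H^2\big(P_i(\cdot\mid y),\pi\big)\le8K^2+\frac{8\|R(y,\cdot)\|^2}{f_{\mathrm{pa}(i)}(y)}.\tag{12}$$

Let $\kappa=\sum_{a_{<i}}P(a_{<i})|\nu-\mu|$. Both $\nu$ and $\mu$ average to $f_{\mathrm{pa}(i)}$, so $\kappa\le2f_{\mathrm{pa}(i)}$. Under $\bar g$, the cells have the same probabilities as under $f$, and both conditional densities equal $h(\cdot\mid a_{\mathrm{pa}(i)})$. Since marginalization contracts the $L^1$ distance, $\int\kappa\le2\|f-\bar g\|_1\to0$. From (11) and (12),
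$$k^2\delta_i^2\le16K^2\int\kappa+32\|R\|^2.$$
Combining this with (8), (9) and (10),
$$\limsup_k\,kH(f,g)\le\frac{\sqrt\Gamma}{1-2\theta}+4m\eta\,(1+6n).$$
As $\theta$ and $\eta$ are arbitrarily small, the upper bound holds, with canonical ctdBNs.

*Step 5: the lower bound.* Take arbitrary ctdBNs $g_k$ with at most $k$ bins per continuous variable and $H(f,g_k)\le\mathcal E_k(f)+k^{-2}$. From now on, the projections are those of $g_k$. Then $\|u-\Pi u\|\le H(f,g_k)\to0$. By (3), it suffices to prove, for each $i\in\mathbf C$, that
$$\liminf_k\,k^2\|(\mathrm{Id}-\Pi_i)\Pi_{<i}u\|^2\ge\gamma_i.\tag{13}$$

Write $e=e_i$. The operator $\Pi_{<i}$ acts only on $x_{-i}$, as an orthogonal projection $F_k$ of $L^2(\Omega_{-i})$, and
$$\int f_i\|e-F_ke\|^2=\|u-\Pi_{<i}u\|^2\to0.\tag{14}$$
As $t$ ranges over a bin $b$, the vector $(\Pi_i\Pi_{<i}u)(t,\cdot)$ stays on one line $L_{k,b}$ through the origin. The squared norm in (13), which tends to 0, is therefore at least $\sum_b\ell_k(b)$, where
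$$\ell_k(b)=\int_bf_i(t)\,\mathrm{dist}(F_ke(t),L_{k,b})^2\,dt.$$
Fix an interior Lebesgue point $t$ of $f_i$ such that $f_i(t)>0$ and $e'(t)$ exists and is nonzero. Let $b_k$ be its bin. We claim that $|b_k|\to0$ and that
$$\liminf_k\frac{\ell_k(b_k)}{|b_k|^3}\ge\frac{f_i(t)\|e'(t)\|^2}{12}.\tag{15}$$

First, the functions $\|e-F_ke\|$ are locally equicontinuous. By (14), they tend to 0 at every interior point of $\Omega_i$ in the support of the law of $X_i$. The vectors $v$ with $F_kv\to v$ form a closed subspace, and $t$ is a non-isolated point of that support. Hence
$$\alpha_k:=F_ke(t)\to e(t),\qquad\beta_k:=F_ke'(t)\to e'(t).$$

Second, suppose that $|b_k|\not\to0$. Along a subsequence, $b_k$ contains a fixed open interval $U$ with endpoint $t$. By (14) and $\ell_k(b_k)\to0$, along a further subsequence $\mathrm{dist}(e(t'),L_{k,b_k})\to0$ for $f_i$-almost every $t'\in U$. These $e(t')$ are then collinear nonnegative unit vectors, so they are all equal. Such points $t'$ accumulate at $t$, because $t$ is a Lebesgue point with $f_i(t)>0$. This contradicts $e'(t)\ne0$.

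Third, pass to a subsequence realizing the lower limit in (15), which we may assume finite. Let $N_k$ be the orthogonal projection onto $L_{k,b_k}^\perp$. Uniformly for $t'\in b_k$,
$$F_ke(t')=\alpha_k+(t'-t)\beta_k+o(|b_k|).$$
Since $\int_{b_k}f_i\sim f_i(t)|b_k|$ and $\ell_k(b_k)=O(|b_k|^3)$, we get $N_k\alpha_k\to0$. The lines $L_{k,b_k}$ are thus spanned by unit vectors tending to $e(t)$. As $\|e\|\equiv1$ implies $e'(t)\perp e(t)$, it follows that $N_k\beta_k\to e'(t)$. Now
$$\int_{b_k}f_i(t')\,\|N_k\alpha_k+(t'-t)N_k\beta_k\|^2dt'\ge\|N_k\beta_k\|^2\min_c\int_{b_k}f_i(t')(t'-c)^2dt'.$$
By the Lebesgue point property, the minimum is $(f_i(t)+o(1))|b_k|^3/12$. The remainder $o(|b_k|)$ has norm $o(|b_k|^{3/2})$ in $L^2(f_i\mathbf 1_{b_k})$. This proves (15).

Finally, there are at most $k$ bins, so Hölder's inequality gives
$$\Big(k^2\sum_b\ell_k(b)\Big)^{1/3}\ge\sum_b\ell_k(b)^{1/3}\ge\int\frac{\ell_k([t])^{1/3}}{|[t]|}\,dt,$$
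the integrand being 0 on unbounded bins. Fatou's lemma and (15) give (13). Since $\mathcal E_k\le\mathcal E_k^{\mathcal G}$, both limits equal $\Gamma$. ∎

**Proof of Proposition 3.** *The bins.* Cut each continuous domain into intervals of length between $\delta/2$ and $\delta$, using $\lceil|\Omega_i|/\delta\rceil$ intervals when it is bounded. Call a box of this grid, with its discrete coordinates fixed, *heavy* if $f>2\epsilon/3$ somewhere on it. Then $f>\epsilon/3$ on the whole box, so there are at most $N=(3/\epsilon)(2/\delta)^m$ heavy boxes. In particular, $f$ is bounded.

On each continuous axis, keep the sides of the heavy boxes as bins, and merge each maximal run of other intervals into one bin. This leaves at most $2N+1$ bins. Every cell either is a grid box or contains no heavy box. So $f$ oscillates by at most $2\epsilon/3$ on every cell, and $f\le2\epsilon/3$ on unbounded cells.

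Take $L$ so large that $(-L,L)$ contains all finite endpoints of bins. For $i\in\mathbf C$, let $h_i(\cdot\mid b)$ be uniform on $b\cap[-L,L]$. Let $a'$ be the corresponding truncation of the cell $a$, and $|a'|$ its measure. The mass $z_L$ of $f$ on $\bigcup_aa'$ tends to 1 as $L\to\infty$.

*Structure $\mathcal G^*$.* Let $T$ select one point $T_{j,b}$ in each truncated bin, and put
$$T_a=(T_{j,a_j})_j,\qquad Z(T)=\sum_a|a'|f(T_a),\qquad Q_T(a)=\frac{|a'|f(T_a)}{Z(T)}.$$
The function $Z$ is continuous on a product of intervals, and its mean is $z_L$. Hence $Z(T^0)=z_L$ for some $T^0$.

For almost every $T$, (1) holds at all the points $T_a$. If also $Z(T)>0$, then $Q_T$ is a product of nonnegative functions of the families of $\mathcal G$. These families are complete in the triangulation, so $Q_T$ is a BN with structure $\mathcal G^*$ [22]. Such BNs form a compact set, being a continuous image of a product of simplices. By continuity, $Q_{T^0}$ is one of them.

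The resulting ctdBN equals $f(T^0_a)/z_L$ on $a'$ and 0 on $a\setminus a'$. Its uniform error is at most $2\epsilon/3+(1/z_L-1)\sup f$, which is at most $\epsilon$ for large $L$.

*Structure $\mathcal G$.* Under the additional assumptions, keep the tables $p_i$ of the discrete nodes. For $i\in\mathbf C$ and bounded $a_{\mathrm{fa}(i)}$, put
$$Q_i(a_i\mid a_{\mathrm{pa}(i)})=|a_i|\exp\Big(\frac1{|a_{\mathrm{fa}(i)}|}\int_{a_{\mathrm{fa}(i)}}\log p_i\Big).$$
The integral lies in $[-\infty,\infty)$ because $p_i$ is integrable on this box. By Jensen's inequality, this entry is at most the mean of $P_i(a_i\mid\cdot)$ over $a_{\mathrm{pa}(i)}$. So the entries of the bounded bins sum to at most 1. Give the remaining mass to an unbounded bin of $X_i$. If some parent bin is unbounded, give that bin of $X_i$ all the mass.

On a bounded cell, $g$ is the geometric mean of $f$ over the cell, so $|f-g|\le2\epsilon/3$. On an unbounded cell, $f\le2\epsilon/3$, and $g\le1/|a'|\le\epsilon$ for large $L$. ∎

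**Proof of Proposition 4.** If $s$ and $t$ lie in the same bin of $X_1$, every ctdBN satisfies, for all $y,y'$,
$$g(s,y)\,g(t,y')=g(s,y')\,g(t,y).\tag{16}$$

On the cube, let $K=\lfloor M/(2\pi\epsilon)\rfloor-1$. We may assume $K\ge1$. The density
$$f(x)=1+2\epsilon\cos(\pi Kx_1)\cos(\pi x_2)$$
is $M$-Lipschitz and defines a Markov chain. Suppose that $s=j/K$ and $t=(j+1)/K$ share a bin. Choose $y,y'$ with $x_2\in\{0,1\}$ so that $f=1+2\epsilon$ at the two points on the left of (16), and $f=1-2\epsilon$ at the other two. Then $(1+\epsilon)^2\le(1-\epsilon)^2$, which is false. So $K+1$ bins are needed.

On $\mathbb R^m$, let $\sigma=6m\epsilon/M$ and $N=\lfloor1/(3\epsilon\sigma^m)\rfloor$. We may assume $N\ge1$, so that $c=1/(N\sigma^m)\in[3\epsilon,6\epsilon]$. Put
$$f(x)=c\sum_{j=1}^N\prod_{i=1}^m\Big(1-\frac{|x_i-2j\sigma|}\sigma\Big)_+.$$
This is a density. At most one term is nonzero at each point, so its Lipschitz constant is at most $cm/\sigma\le M$. Each coordinate almost surely determines $j$, and the coordinates are independent given $j$, so $f$ defines a Markov chain. It equals $c$ at the centers of two terms, and 0 when their first coordinates are exchanged. If these coordinates shared a bin, (16) would give $(2\epsilon)^2\le\epsilon^2$. So $N$ bins are needed. ∎

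**Proof of Corollary 2.** By Proposition 2, the stated number of bins allows $H(f,g)\le\epsilon\sqrt p/2$. Put $A=\sqrt{\lambda f}$ and $B=\sqrt{\lambda g}$. Then $\|A\|\ge\sqrt p$ and $\|A-B\|\le H(f,g)$, so $B\ne0$ for $\epsilon\le1$. By (5), the distance between the posteriors is
$$\Big\|\frac A{\|A\|}-\frac B{\|B\|}\Big\|\le\frac{2\|A-B\|}{\|A\|}\le\epsilon.\qquad\blacksquare$$

## References

[1] S. Cortijo, C. Gonzales, On conditional truncated densities Bayesian networks, International Journal of Approximate Reasoning (2017), doi:10.1016/j.ijar.2017.10.007.

[2] N. Friedman, M. Goldszmidt, Discretizing continuous attributes while learning Bayesian networks, in: Proceedings of ICML'96, 1996, pp. 157–165.

[3] S. Monti, G. Cooper, A multivariate discretization method for learning Bayesian networks from mixed data, in: Proceedings of UAI'98, 1998.

[4] B. Sun, Y. Yao, G.-Y. Hao, Y. Qiu, K. Zhang, A conditional independence test in the presence of discretization, arXiv:2404.17644 (2024).

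[5] S.-C. Huang, C.-M. Chi, J. Chen, Breaking the curse with BAND: nonparametric distribution estimation in high dimensions, arXiv:2607.26955 (2026).

[6] L. Györfi, A. Kontorovich, R. Weiss, Tree density estimation, arXiv:2111.11971 (2021).

[7] R. Vandermeulen, W. M. Tai, B. Aragam, Dimension-independent rates for structured neural density estimation, arXiv:2411.15095 (2024).

[8] D. Bartl, S. Eckstein, Fast Wasserstein rates for estimating probability distributions of probabilistic graphical models, arXiv:2510.09270 (2025).

[9] C. Daskalakis, Q. Pan, Square Hellinger subadditivity for Bayesian networks and its applications to identity testing, in: Proceedings of COLT'17, 2017.

[10] K. Dzhaparidze, E. Valkeila, On the Hellinger type distances for filtered experiments, Probability Theory and Related Fields 85 (1990) 105–117.

[11] T. S. Jayram, Hellinger strikes back: a note on the multi-party information complexity of AND, in: Proceedings of APPROX-RANDOM'09, 2009.

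[12] D. Foster, Y. Han, J. Qian, A. Rakhlin, Online estimation via offline estimation: an information-theoretic framework, in: Proceedings of NeurIPS'24, 2024.

[13] G. Tauchen, Finite state Markov-chain approximations to univariate and vector autoregressions, Economics Letters 20 (1986) 177–181.

[14] J. Rust, Using randomization to break the curse of dimensionality, Econometrica 65 (1997) 487–516.

[15] S. Graf, H. Luschgy, Foundations of Quantization for Probability Distributions, Vol. 1730 of Lecture Notes in Mathematics, Springer, 2000.

[16] H. V. Poor, Fine quantization in signal detection and estimation, IEEE Transactions on Information Theory 34 (1988) 960–972.

[17] R. Cabral Farias, J.-M. Brossier, Optimal scalar quantization for parameter estimation, arXiv:1310.6945 (2013).

[18] V. Misra, V. Goyal, L. Varshney, Distributed scalar quantization for computing: high-resolution analysis and extensions, arXiv:0811.3617 (2008).

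[19] C. Ang, S. Kim, M. Pilanci, Optimal scalar quantization for matrix multiplication: closed-form density and phase transition, arXiv:2603.19559 (2026).

[20] L. De Lathauwer, B. De Moor, J. Vandewalle, A multilinear singular value decomposition, SIAM Journal on Matrix Analysis and Applications 21 (2000) 1253–1278.

[21] M. Beal, Variational Algorithms for Approximate Bayesian Inference, Ph.D. thesis, University College London, 2003.

[22] S. Lauritzen, Graphical Models, Oxford University Press, 1996.

[23] S. Lauritzen, Total variation convergence preserves conditional independence, Statistics & Probability Letters (2024).
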